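\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Slowest Convergence of a Continuous-Time Distributed Self-Appraisal Model with Switching Doubly Stochastic Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how slowly the continuous-time distributed self-appraisal model can approach the democratic state when its relative interaction matrices are doubly stochastic, are jointly strongly connected, and switch with dwell times bounded above and below. For $n\geq5$ individuals and a lower bound $\gamma\leq1/4$ on the nonzero weights, we construct slow networks and prove a matching upper bound. Together they give the worst-case convergence time up to absolute constant factors. That time is the sum of two terms. The first is the time needed to leave a nearly autocratic state, and it does not depend on $n$. The second is a diffusion time. It shows that the best possible exponential rate has order $n^{-2}$, whereas the rate known so far is exponentially small in $n^2$. We also find the exact leading constants as $\gamma\to0$ for the escape rate, which is proportional to $\sqrt\gamma$, and, when $n$ is even, for the convergence rate, which is proportional to $\gamma$.
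\end{abstract}

\section{Introduction}

In the DeGroot model of opinion dynamics \cite{De74}, the weight that an individual gives to her own opinion is a fixed parameter. The DeGroot-Friedkin model \cite{JiMiFrBu15} lets this weight evolve through reflected appraisal. It has since been analyzed on time-varying networks \cite{Ye18} and given distributed, single-timescale forms \cite{XuLiBa15,XiLiJoBa16,JiFrBu17}. These models all run in discrete time. Chen, Liu, Belabbas, Xu, and Ba\c{s}ar \cite{Ch17} introduced a continuous-time distributed self-appraisal model and proved its convergence on fixed rooted networks with no dominant neighbor.

Xia, Liu, Ba\c{s}ar, and Sun \cite{Xia17} considered the continuous-time model on switching networks. They assumed that the relative interaction matrices are doubly stochastic with nonzero weights at least $\gamma$, that any $B$ consecutive graphs have a strongly connected union, and that the dwell times lie in $[\underline\tau_D,\bar\tau_D]$. They proved that, from any nonautocratic state, the self-appraisals of $n\geq3$ individuals converge to $1/n$ at an explicit exponential rate. To our knowledge, it is the only explicit global rate published for this model. It degenerates as the smallest self-appraisal tends to zero, and it never exceeds
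\begin{equation}\label{eq:old}
\gamma^{n-1}e^{-(n-1)(n-2)B\bar\tau_D}/(B\bar\tau_D).
\end{equation}
No lower bound on the convergence time accompanies it.

The contribution of this paper is to show how far that result can be improved under the same assumptions. First, for $n\geq5$ and $\gamma\leq1/4$, we determine the worst-case convergence time up to absolute constants, jointly in $n$, $B$, $\gamma$, the dwell times, the accuracy, and the initial distance from autocracy. Second, in the same range, we show that the best possible rate has order $\min\{1,\gamma\underline\tau_D\}/(n^2B\bar\tau_D)$ for $B\geq2$ and order $\gamma/n^2$ for $B=1$. For even $n$ we find its leading constant as $\gamma\to0$. Third, we show that the escape from autocracy is governed by a different rate, which obeys a square-root law as $\gamma\to0$, and we find the exact constant in that law.

The closest results outside this model concern linear averaging. Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis \cite{NOOT09} proved a tight convergence time of order $n^2B/\gamma$ per digit for discrete-time doubly stochastic averaging with positive self-weights. We borrow two of their ideas: to follow the cuts between consecutively ranked agents, and to slow a network down by connecting it only once in every $B$ steps. Monotone sums of ranked states were used in continuous time by Hendrickx and Tsitsiklis \cite{HeTs13} and by Martin and Girard \cite{MaGi13}, whose contraction estimate is exponentially weak in $n$. Comparison of a doubly stochastic matrix with a path goes back to Fiedler \cite{Fi72}, and decay of order $t^{-1/2}$ is familiar for random walks on changing graphs \cite{SaZa19}.

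Two features of the self-appraisal model require further arguments. Its effective weights vanish near an autocratic state, which produces a delay with no linear counterpart. Also, its matrices have zero diagonal, so no individual can ever be idle. This excludes the slow example of \cite{NOOT09}, and it determines both leading constants.

Section \ref{model} recalls the model, and Section \ref{motivating} illustrates the delay on four individuals. The theorems are stated in Section \ref{result} and proved in Section \ref{analysis}. Section \ref{discussion} discusses their consequences and limits, and Section \ref{conclusion} concludes.

\subsection{Notations}

We write $\mathcal V=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex in $\mathbb R^n$, $e_i$ for the standard basis vectors, and $\bm1$ for their sum. Vector inequalities are entrywise. A permutation, written in cycle notation, is identified with the matrix whose $(i,j)$ entry is $1$ if $i$ is mapped to $j$ and $0$ otherwise.

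\section{The Model}\label{model}

Individual $i\in\mathcal V$ has a self-appraisal $x_i(t)\in[0,1]$ and gives a relative weight $c_{ij}(t)\geq0$ to individual $j$. With $f(u)=u(1-u)$, the model of \cite{Ch17,Xia17} is
\begin{equation}\label{eq:sys}
\dot x_i=-f(x_i)+\sum_{j=1}^nc_{ji}(t)f(x_j),\qquad x(0)\in\Delta_n.
\end{equation}
The relative interaction matrix $C(t)=[c_{ij}(t)]$ is constant on each interval $[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$. Consecutive matrices may coincide, so fixed networks are included. The graph $\mathbb G(t)$ has an arc from $i$ to $j$ when $c_{ij}(t)>0$.

Under the assumptions of Section \ref{result}, $\Delta_n$ is positively invariant \cite[Theorem 1(a)]{Xia17}. The \emph{autocratic} states $e_i$ and the \emph{democratic} state $\frac1n\bm1$ are equilibria. As in \cite{Xia17}, we measure progress by
$$h(t)=\max_ix_i(t),\qquad V(t)=h(t)-\min_ix_i(t).$$
We will often use the identity
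\begin{equation}\label{eq:diff}
f(x_i)-f(x_j)=(x_i-x_j)(1-x_i-x_j).
\end{equation}
It shows that, for $x\in\Delta_n$, $x_i\geq x_j$ implies $f(x_i)\geq f(x_j)$.

\section{A Motivating Example}\label{motivating}

Let $0<\gamma\leq1/2$, let $x(0)=[1-\eps,\eps,0,0]^\top$, and let
$$C(t)\equiv\begin{bmatrix}0&1-\gamma&\gamma&0\\1&0&0&0\\0&0&0&1\\0&\gamma&1-\gamma&0\end{bmatrix}.$$
In the linear consensus process, obtained by replacing $f(u)$ with $u$, we have $\dot x_1=x_2-x_1\leq1-2x_1$. Hence $x_1\leq3/4$ after time $\frac12\ln2$, whatever $\eps$ and $\gamma$ are.

In (\ref{eq:sys}), by contrast, identity (\ref{eq:diff}) multiplies the exchange between individuals 1 and 2 by the total self-appraisal of everyone else. For $\tilde s=1-x_1$ and $\tilde r=x_3+x_4$ we get
$$\dot{\tilde s}=(x_1-x_2)\tilde r\leq\tilde r,\quad \dot{\tilde r}=\gamma\big(f(x_1)-f(x_4)\big)\leq\gamma\tilde s.$$
Thus $\tilde s(t)\leq\eps\cosh(\sqrt\gamma\,t)$, and individual 1 keeps her majority for a time of at least $\gamma^{-1/2}\ln\frac1{2\eps}$. The square root appears because she first has to raise the confidence of third parties, who then speed up her loss to her partner. We will see that, to leading order for small $\eps$ and $\gamma$, no doubly stochastic network with nonzero weights at least $\gamma$ that is strongly connected at all times can protect her for longer.

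\section{Main Results}\label{result}

Fix $n\geq3$, $0<\gamma\leq1$, an integer $B\geq1$, and $0<\underline\tau_D\leq\bar\tau_D$. A signal $C(\cdot)$ is \emph{admissible} if it satisfies the three assumptions of \cite{Xia17} with these parameters.

\begin{assumption}\label{ass:1}
The matrices $C(t_k)$ are doubly stochastic, their diagonals vanish, and their nonzero entries are at least $\gamma$.
\end{assumption}

\begin{assumption}\label{ass:2}
Any $B$ consecutive graphs $\mathbb G(t_k)$ have a strongly connected union.
\end{assumption}

\begin{assumption}\label{ass:3}
Every dwell time $t_{k+1}-t_k$ belongs to $[\underline\tau_D,\bar\tau_D]$.
\end{assumption}

For $B\geq2$, put
$$\tau=\underline\tau_D,\qquad T=(B-1)\bar\tau_D+\underline\tau_D.$$
For $B=1$, the dwell times will not enter the bounds, and we put $\tau=T=1$. Define two rates, both independent of $n$:
\begin{align*}
\kappa&=\frac1T\min\{1,\gamma\tau\},\\
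\sigma&=\frac1T\min\Big\{\ln(1+T),\ \sqrt\gamma\,\tau+\ln\big(1+\sqrt{\gamma\tau T}\big)\Big\}.
\end{align*}
Let $\mathcal T(\eps,\delta)$ be the supremum of $\inf\{t:V(t)\leq\delta\}$ over all admissible signals and all initial states with $h(0)\leq1-\eps$. The function $V$ is nonincreasing, so it stays at most $\delta$ afterwards.

\begin{theorem}\label{thm:1}
Let $0<\eps\leq1/2$, let $0<\delta\leq1/8$, and set
$$\Psi=\frac1\sigma\ln\frac1\eps+\frac{n^2}\kappa\ln\Big(1+\frac1{n^2\delta^2}\Big).$$
\begin{itemize}
\item[(a)] For all $n\geq3$, $\mathcal T(\eps,\delta)\leq340\,\Psi$.
\item[(b)] If $n\geq5$ and $\gamma\leq1/4$, then $\mathcal T(\eps,\delta)\geq\Psi/1100$. This holds even if only periodic signals with at most two matrices are allowed.
\end{itemize}
\end{theorem}

The estimate in \cite{Xia17} has the form
\begin{equation}\label{eq:form}
V(t)\leq Ke^{-\lambda t}V(0),\qquad t\geq0.
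\end{equation}
Call $\lambda$ \emph{attainable} if, for each $\eps\in(0,1/2]$, there is a $K$ such that (\ref{eq:form}) holds for all admissible signals and all initial states with $h(0)\leq1-\eps$. Let $\lambda^*$ be the supremum of the attainable rates.

\begin{theorem}\label{thm:2}
\begin{itemize}
\item[(a)] For all $n\geq3$, $\lambda^*\geq\kappa/(3n^2)$. If $n\geq5$ and $\gamma\leq1/4$, then $\lambda^*\leq125\kappa/n^2$.
\item[(b)] If $n\geq4$ is even and $n,B,\underline\tau_D,\bar\tau_D$ are fixed, then
$$\lim_{\gamma\to0}\frac{\lambda^*}{\gamma}=\Big(1-\frac2n\Big)\Big(1-\cos\frac{2\pi}n\Big)\frac\tau T.$$
\end{itemize}
\end{theorem}

Finally, let $\mathcal E(\eps)$ be the supremum of $\inf\{t:h(t)\leq1/2\}$ over all admissible signals and all initial states with $h(0)\leq1-\eps$. This is the longest time for which one individual can hold a majority. The worst-case \emph{escape rate} is
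$$\sigma^*=\liminf_{\eps\to0}\frac{\ln(1/\eps)}{\mathcal E(\eps)}.$$

\begin{theorem}\label{thm:3}
Let $n\geq4$ and $\gamma\leq1/4$. Then $\sigma/60\leq\sigma^*\leq2\sigma$. If $B,\underline\tau_D,\bar\tau_D$ are fixed, then, uniformly in $n$,
$$\lim_{\gamma\to0}\frac{\sigma^*}{\sqrt\gamma}=\sqrt{\frac\tau T}.$$
\end{theorem}

\begin{remark}
The two expressions in $\sigma$ correspond to two ways of protecting an autocrat. She may keep one partner and have a weak link to the others, as in Section \ref{motivating}. Alternatively, she may always belong to an isolated pair, but change partners. When $\gamma\tau T\leq1$, $\sigma$ has order $\sqrt\kappa$. When $\sqrt\gamma\,\tau\geq\ln(1+T)$, it equals $\ln(1+T)/T$.
\hfill$\Box$
\end{remark}

\section{Analysis}\label{analysis}

A \emph{window} is an interval $[t,t+T]$ with $t\geq0$. Put $\eta=\min\{1,\gamma\tau\}$, so that $\kappa=\eta/T$ and $T\leq1/\kappa$. Put
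$$a=\sqrt\gamma\,\tau,\qquad b=\sqrt{\gamma\tau T}\geq a.$$
For $0<\theta\leq1$, let $p(\theta)=\frac12(1-e^{-2\theta\gamma\tau})$. By concavity,
\begin{equation}\label{eq:p}
\theta\eta/3\leq p(\theta)\leq\min\{1/2,\theta\gamma\tau\}.
\end{equation}
We use the standard comparison principle: if a bounded matrix function $M(t)$ has nonnegative off-diagonal entries, then the transition matrix of $\dot v=M(t)v$ is nonnegative. Hence $\dot v\geq Mv$ and $\dot v\leq Mv$ may be integrated entrywise.

\subsection{Ranked sums}

For a nonempty proper subset $U$ of $\mathcal V$, let
$$F_U(t)=\sum_{i\in U,\,j\notin U}c_{ij}(t)=\sum_{i\in U,\,j\notin U}c_{ji}(t).$$
The two sums agree because $C(t)$ is doubly stochastic.

\begin{lemma}\label{lm:cut}
Every admissible signal has these properties.
\begin{itemize}
\item[(a)] In each window, $F_U\geq\gamma$ for a total time of at least $\tau$.
\item[(b)] $F_U=1$ if $|U|\in\{1,n-1\}$. If $|U|\leq n-2$ and $i\notin U$, then $F_U+F_{U\cup\{i\}}\geq1$.
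\end{itemize}
\end{lemma}
\begin{proof}
Either $F_U=0$ or $F_U\geq\gamma$, and for $B=1$ only the latter occurs. For $B\geq2$, a maximal interval on which $F_U=0$ has length at most $(B-1)\bar\tau_D=T-\tau$. This proves (a) for a window that meets at most one such interval. A window that meets two of them contains a whole dwell interval on which $F_U\geq\gamma$.

The first part of (b) follows from $c_{ii}=0$. For the second, $F_U\geq\sum_{j\in U}c_{ij}$ and $F_{U\cup\{i\}}\geq\sum_{j\notin U}c_{ij}$.
\end{proof}

Let $y_1\geq\dots\geq y_n$ be the entries of $x(t)$ in decreasing order. Let $S_k=\sum_{i\leq k}y_i-k/n$ for $0\leq k\leq n$. For $1\leq k\leq n-1$, let
\begin{align*}
g_k&=y_k-y_{k+1}=2S_k-S_{k-1}-S_{k+1},\\
\theta_k&=1-y_k-y_{k+1}.
\end{align*}
The sequence $S_k$ is concave and nonnegative, $S_0=S_n=0$, $S_k\leq kV$, and $V=S_1+S_{n-1}$. For $2\leq k\leq n-2$,
\begin{equation}\label{eq:two}
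2S_k-S_{k-2}-S_{k+2}=g_{k-1}+2g_k+g_{k+1}.
\end{equation}
We also write
$$s=1-y_1,\qquad r=1-y_1-y_2.$$
Since $y_2=s-r$ and $y_3\leq r$,
\begin{equation}\label{eq:sr}
\begin{gathered}
g_1\geq1-2s,\qquad g_2\geq s-2r,\\
\theta_k\geq\theta_1=r,\qquad\theta_2\geq\max\{1-s,1/3\}.
\end{gathered}
\end{equation}

The next lemma adapts an inequality of \cite{HeTs13,MaGi13} to (\ref{eq:sys}).

\begin{lemma}\label{lm:der}
For almost every $t$, if $1\leq k\leq n-1$ and $U$ consists of $k$ individuals with the largest self-appraisals at time $t$, then
$$\dot S_k\leq-F_U\theta_kg_k.$$
Hence $S_k$ and $V$ are nonincreasing, and $s$ and $r$ are nondecreasing.
\end{lemma}
\begin{proof}
The function $S_k+k/n$ is the maximum of all sums of $k$ entries of $x$, so it is Lipschitz. At a time where it and $x$ are differentiable, its derivative equals that of any maximizing sum. Therefore
\begin{align*}
\dot S_k&=\sum_{i\in U,\,j\notin U}\big(c_{ji}f(x_j)-c_{ij}f(x_i)\big)\\
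&\leq F_U\big(f(y_{k+1})-f(y_k)\big)=-F_U\theta_kg_k,
\end{align*}
where both steps in the last line use (\ref{eq:diff}).
\end{proof}

\begin{lemma}\label{lm:win}
If $\theta_k\geq\theta>0$ on $[t,t+T]$, then
$$S_k(t+T)\leq S_k(t)-p(\theta)g_k(t).$$
\end{lemma}
\begin{proof}
For $u$ in the window, let
$$q(u)=2S_k(u)-S_{k-1}(t)-S_{k+1}(t).$$
By Lemma \ref{lm:der}, $q$ is nonincreasing and $q(u)\leq g_k(u)$, with equality at $u=t$. If $g_k$ vanishes somewhere in the window, then $q(t+T)\leq0$. Otherwise, by continuity, the same set $U$ occupies the first $k$ ranks throughout the window, and
$$\dot q\leq-2\theta F_Ug_k\leq-2\theta F_Uq.$$
Using Lemma \ref{lm:cut}(a) in the second case, we get $q(t+T)\leq e^{-2\theta\gamma\tau}g_k(t)$ in both. The decrease of $S_k$ is half that of $q$.
\end{proof}

\subsection{Bounds valid for all networks}

We first show that $s$ grows geometrically while it is small.

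\begin{lemma}\label{lm:grow}
\begin{itemize}
\item[(a)] Let $1/2\leq\theta<1$, $p=p(\theta)$, and
$$z=z(\theta)=\sqrt{p^2+p\theta T}-p.$$
If $j\geq0$ is an integer and $s(jT)\leq(1-\theta)/2$, then $s(jT)\geq(1+z)^{j-1/p}s(0)$.
\item[(b)] If $0<s(t)$ and $s(t+2T)\leq1/4$, then
$$s(t+2T)\geq s(t)\min\{1+T/8,\ \cosh(a/3)\}.$$
\end{itemize}
\end{lemma}
\begin{proof}
While $s\leq(1-\theta)/2$, (\ref{eq:sr}) gives $g_1\geq\theta$ and $\theta_2\geq\theta$. Lemmas \ref{lm:cut}(b) and \ref{lm:der} then give $\dot s\geq\theta r$.

(a) Apply this inequality, the monotonicity of $r$, and Lemma \ref{lm:win} with $k=2$. For every window in $[0,jT]$,
$$\begin{bmatrix}s(t+T)\\r(t+T)\end{bmatrix}\geq\begin{bmatrix}1&\theta T\\p&1-2p\end{bmatrix}\begin{bmatrix}s(t)\\r(t)\end{bmatrix}.$$
Since $z(z+2p)=p\theta T$, the positive vector $[1,z/p]$ is a left eigenvector of this matrix with eigenvalue $1+z$. As $0\leq r\leq s$, it follows that
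$$(1+z/p)s(jT)\geq(1+z)^js(0).$$
Bernoulli's inequality gives $1+z/p\leq(1+z)^{1/p}$.

(b) Here $\theta=1/2$. If $r\geq s/4$ at some time in $[t,t+T]$, then $\dot s\geq s(t)/8$ on $[t+T,t+2T]$, which gives the first factor.

Otherwise $g_2>s/2$ on $[t,t+T]$, and one set $U$ occupies the first two ranks there. Let $\chi$ be the indicator of the times at which $F_U\geq\gamma$. Then
$$\dot s\geq\chi r/2,\qquad\dot r\geq\chi\gamma s/4.$$
Comparison and Lemma \ref{lm:cut}(a) yield
$$\frac{s(t+T)}{s(t)}\geq\cosh\Big(\sqrt{\frac\gamma8}\int_t^{t+T}\chi\Big)\geq\cosh\frac a3,$$
and $s$ is nondecreasing.
\end{proof}

\begin{lemma}\label{lm:esc}
If $s(0)\geq\eps$, then $r(t)\geq1/16$ for all
$$t\geq t_*:=\frac{60}\sigma\ln\frac1\eps+\frac{13}\kappa.$$
\end{lemma}
\begin{proof}
{\it Step 1.} We show that $s\geq1/4$ at time $t_*-6/\kappa$.

Suppose first that $a\leq2\ln(1+b)$. Use Lemma \ref{lm:grow}(a) with $\theta=1/2$. By (\ref{eq:p}), $\eta/6\leq p\leq T/2$, so
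$$z\geq(\sqrt2-1)\sqrt{pT/2}\geq\tfrac19\sqrt{\eta T}=\tfrac19\min\{\sqrt T,b\}.$$
By concavity of the logarithm and $(1+\sqrt T)^2\geq1+T$,
$$\ln(1+z)\geq\tfrac1{18}\min\{\ln(1+T),\ln(1+b)\}\geq\frac{\sigma T}{54}.$$
Thus $s(jT)\leq1/4$ forces $jT\leq6/\kappa+54\sigma^{-1}\ln(1/\eps)$. The claim follows, since $T\leq1/\kappa$.

Now suppose that $a>2\ln(1+b)$. Since $b\geq a$, this implies $a>1$, and convexity gives
$$\ln\cosh(a/3)\geq a\ln\cosh(1/3)\geq a/20.$$
We also have $a\geq\frac23(a+\ln(1+b))$ and $\ln(1+T/8)\geq\frac18\ln(1+T)$. Hence the factor in Lemma \ref{lm:grow}(b) is at least $e^{\sigma T/30}$. Thus $s(2jT)\leq1/4$ forces $2jT\leq60\sigma^{-1}\ln(1/\eps)$, and the claim follows again.

{\it Step 2.} If $s\geq1/4$ and $r<1/16$ at the start of a window, then $g_2\geq1/8$ there. Since $\theta_2\geq1/3$ always, Lemma \ref{lm:win} shows that $r$ gains at least $\eta/72$ during the window. So $r$ reaches $1/16$ within $\lceil9/(2\eta)\rceil$ further windows, which take a time of at most $6/\kappa$.
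\end{proof}

After time $t_*$, the ranked sums are dominated by a solution of a discrete heat equation.

\begin{lemma}\label{lm:heat}
Let $s(0)\geq\eps$ and $p_0=\eta/48$. For every integer $j\geq1$,
$$V(t_*+jT)\leq\sqrt{\frac{2\pi}{p_0j}}\;e^{-2p_0j/n^2}.$$
\end{lemma}
\begin{proof}
Let $S=[S_1,\dots,S_{n-1}]^\top$, and let $\Lambda$ be the tridiagonal matrix of order $n-1$ with $2$ on the diagonal and $-1$ beside it. For $t\geq t_*$, all $\theta_k$ are at least $1/16$. Lemma \ref{lm:win} and (\ref{eq:p}) give
$$S(t+T)\leq(I-p_0\Lambda)S(t).$$
The matrix $I-p_0\Lambda$ is nonnegative, so this can be iterated. Its eigenvectors are $[\sin(mk\pi/n)]_k$ for $1\leq m\leq n-1$, and the eigenvalues satisfy
$$0\leq1-4p_0\sin^2\frac{m\pi}{2n}\leq e^{-4p_0m^2/n^2}.$$
The vector $[1-k/n]_k$ equals $\Lambda^{-1}e_1$. Expanding it in the eigenvectors gives
$$S_k(t_*)\leq1-\frac kn=\frac1n\sum_{m=1}^{n-1}\cot\frac{m\pi}{2n}\sin\frac{mk\pi}n.$$
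For $k=1$ and $k=n-1$, each summand has absolute value at most 2. Therefore
\begin{align*}
V(t_*+jT)&\leq\frac4n\sum_{m\geq1}e^{-4p_0jm^2/n^2}\\
&\leq\frac4ne^{-2p_0j/n^2}\int_0^\infty e^{-2p_0ju^2/n^2}du,
\end{align*}
which is the stated bound.
\end{proof}

\subsection{Slow networks}

Let $P$ and $Q$ satisfy Assumption \ref{ass:1}. Denote by $\langle P,Q\rangle$ the $T$-periodic signal that equals $P$ on $[0,T-\tau)$ and $Q$ on $[T-\tau,T)$. For $B\geq2$, a period consists of $B-1$ dwell intervals of length $\bar\tau_D$ and one of length $\underline\tau_D$. The signal is then admissible if the graphs of $P$ and $Q$ have a strongly connected union. For $B=1$, it is the constant signal $Q$, which is admissible if $Q$ is irreducible.

\begin{lemma}\label{lm:slow1}
Let $n\geq4$, $\gamma\leq1/4$, $0<\eps\leq1/2$, and $x(0)=(1-\eps)e_1+\eps e_2$. Define $\rho>1$ by
\begin{equation}\label{eq:rho}
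\rho+\rho^{-1}=2\cosh a+\sqrt\gamma\,(T-\tau)\sinh a.
\end{equation}
Each of the following bounds holds for all $t\geq0$ under some admissible signal of the form $\langle P,Q\rangle$:
$$\text{(a) }\ s(t)\leq\eps\rho^{1+t/T},\qquad\text{(b) }\ s(t)\leq\eps e^{2\sigma(t+T)}.$$
\end{lemma}
\begin{proof}
Let $\tilde s=1-x_1$ and $\tilde r=1-x_1-x_2$. Since $s\leq\tilde s$ and $s$ is nondecreasing, it suffices to bound $\tilde s(jT)$ for $j=\lceil t/T\rceil$.

(a) Take
\begin{gather*}
P=(1\ 2)(3\ 4\cdots n),\qquad R=(1\ 3\ 4\cdots n\ 2),\\
Q=(1-\gamma)P+\gamma R.
\end{gather*}
The signal $\langle P,Q\rangle$ is admissible. If $\chi$ indicates the times at which $C(t)=Q$, then
$$\dot{\tilde s}=(x_1-x_2)\tilde r\leq\tilde r,\quad\dot{\tilde r}=\gamma\chi\big(f(x_1)-f(x_n)\big)\leq\gamma\chi\tilde s.$$
Over one period, the linear comparison system has the transition matrix
$$\begin{bmatrix}\cosh a&\gamma^{-1/2}\sinh a\\\gamma^{1/2}\sinh a&\cosh a\end{bmatrix}\begin{bmatrix}1&T-\tau\\0&1\end{bmatrix}.$$
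This matrix is positive, its determinant is 1, and its trace is the right side of (\ref{eq:rho}). Its Perron root is therefore $\rho$. Multiplying by a positive left eigenvector and using $\tilde r(0)=0$, we obtain $\tilde s(jT)\leq\eps\rho^j$.

(b) Since $\sinh a\leq ae^a$ and $(1+b)^{-2}\geq1-2b$,
\begin{align*}
\rho+\rho^{-1}&\leq2\cosh a+b^2e^a\\
&\leq e^a(1+b)^2+e^{-a}(1+b)^{-2}.
\end{align*}
Hence $\ln\rho\leq a+2\ln(1+b)$, and (a) implies (b) if $\sigma T=a+\ln(1+b)$. It also does so if $B=1$, because then $\ln\rho=\sqrt\gamma\leq\sigma$.

In the remaining case, $B\geq2$ and $\sigma T=\ln(1+T)$. Keep $P$ and take $Q=(1\ 3)(2\ 4\cdots n)$. The union of the two graphs is strongly connected. During each of the two phases of a period, individual 1 forms an isolated pair with some $i$. Then $1-x_1-x_i$ is constant and is at most the value of $\tilde s$ at the start of the phase. By (\ref{eq:diff}), $\dot{\tilde s}\leq1-x_1-x_i$. Each phase thus multiplies $\tilde s$ by at most $1+T$, and $\tilde s(jT)\leq\eps(1+T)^{2j}$.
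\end{proof}

The next network is a path with a triangle at each end. The triangles make the diagonal zero without disturbing the ranking of the individuals.

\begin{lemma}\label{lm:slow2}
Let $n\geq5$, $\gamma\leq1/4$, and $x(0)=(e_1+e_2)/2$. There is an admissible signal $\langle P,Q\rangle$ such that, for all $t\geq0$ and all integers $2\leq L\leq n/2$,
$$V(t)\geq\frac1{2L}e^{-20\kappa t/L^2}.$$
\end{lemma}
\begin{proof}
{\it Step 1: the network.} Given $w\in[0,1]$, let $w_k=w$ for even $k$ and $w_k=1-w$ for odd $k$. Let $A(w)$ be the symmetric matrix with zero diagonal whose entries above the diagonal are
\begin{gather*}
A_{12}=1-\tfrac12w_2,\qquad A_{13}=A_{23}=\tfrac12w_2,\\
A_{k,k+1}=w_k\qquad(3\leq k\leq n-3),\\
A_{n-2,n-1}=A_{n-2,n}=\tfrac12w_{n-2},\\
A_{n-1,n}=1-\tfrac12w_{n-2},
\end{gather*}
and zero otherwise. It is doubly stochastic. Take $P=A(0)$. Take $Q=A(2\gamma)$ if $\gamma\tau\leq1$, and $Q=A(1)$ otherwise. The latter case occurs only for $B\geq2$.

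All nonzero entries are at least $\gamma$, because $\gamma\leq1/4$. The matrices $A(2\gamma)$ and $A(0)+A(1)$ are irreducible. Hence the signal is admissible.

{\it Step 2: the ranking is preserved.} By symmetry, $x_1=x_2$ and $x_{n-1}=x_n$ at all times. For $2\leq k\leq n-2$, put
$$d_k=x_k-x_{k+1},\qquad J_k=w_k(1-x_k-x_{k+1})d_k,$$
where $w_k$ refers to the current matrix. Then $\dot x_2=-J_2/2$, $\dot x_{n-1}=J_{n-2}/2$, and $\dot x_k=J_{k-1}-J_k$ for $3\leq k\leq n-2$. So the $d_k$ solve a time-varying linear system with nonnegative off-diagonal coefficients, and they remain nonnegative. Thus $y=x$, and
\begin{equation}\label{eq:chain}
-w_kg_k\leq\dot S_k=-J_k\leq0,\qquad2\leq k\leq n-2.
\end{equation}

{\it Step 3: a slowly decaying functional.} Let $\psi_j=\sin(j\pi/L)$, $\mu=1-\cos(\pi/L)\in(0,1]$, and
$$\Phi=\sum_{j=1}^{L-1}\psi_jS_{2j}.$$
Since $\psi_{j-1}+\psi_{j+1}=2(1-\mu)\psi_j$ and $S_k\geq0$,
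\begin{equation}\label{eq:shift}
\sum_{j=1}^{L-1}\psi_j(S_{2j-2}+S_{2j+2})\geq2(1-\mu)\Phi.
\end{equation}
Under $A(0)$, $\Phi$ is constant. Under $A(2\gamma)$, equations (\ref{eq:chain}), (\ref{eq:two}), and (\ref{eq:shift}) give $\dot\Phi\geq-2\gamma\mu\Phi$.

Under $A(1)$, $S_k$ is constant for odd $k$ with $3\leq k\leq n-2$. Write $S_k$ for the values at the start of such a phase and $S_k'$ for those at any time during it. For even $k$ with $4\leq k\leq n-3$, concavity of both sequences gives
\begin{align*}
S_k'\geq\tfrac12(S_{k-1}+S_{k+1})&\geq\tfrac14(S_{k-2}+2S_k+S_{k+2})\\
&\geq\tfrac13(S_{k-2}+S_k+S_{k+2}).
\end{align*}
The last bound also holds for $k=2$, since $S_2'\geq\frac23S_3\geq\frac13(S_2+S_4)$. By the mirror argument it holds for $k=n-2$ when $n$ is even. Now (\ref{eq:shift}) yields $\Phi'\geq(1-\frac23\mu)\Phi\geq e^{-2\mu}\Phi$.

For either choice of $Q$, a $Q$-phase or an initial part of one therefore multiplies $\Phi$ by at least $e^{-2\mu\eta}$. If $B\geq2$, the $j$th such phase starts at $jT-\tau\geq jT/2$, so at most $2t/T$ of them have started by time $t$. Hence
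$$\Phi(t)\geq e^{-4\mu\kappa t}\Phi(0)\geq e^{-20\kappa t/L^2}\Phi(0).$$
If $B=1$, the same follows from $\dot\Phi\geq-2\gamma\mu\Phi$ and $\kappa=\gamma$.

Finally, $\sum_jj\psi_j=\frac L2\sum_j\psi_j$ by symmetry. Since $S_{2j}(0)\geq1-j/L$ and $S_{2j}\leq2jV$, we have $\Phi(0)\geq\frac12\sum_j\psi_j$ and $\Phi(t)\leq LV(t)\sum_j\psi_j$. The lemma follows.
\end{proof}

\subsection{Weak links}

Let $\phi_k=\sin(k\pi/n)$, $\nu=1-\cos(2\pi/n)$, and
$$N=\max_{1\leq k\leq n-1}S_k/\phi_k.$$
The function $N$ is nonincreasing, and $V/2\leq N\leq n^2V$. By Lemma \ref{lm:cut}(b), two adjacent cuts cannot both be weak. A trajectory can thus move slowly only if each individual has a companion with almost the same self-appraisal. The next lemma uses this to sharpen Lemma \ref{lm:win}.

\begin{lemma}\label{lm:pair}
Let $n\geq4$, $\xi>0$, and $W=N+\xi\sum_kS_k$. Suppose that $\theta_k\geq\theta>0$ on $[t,t+T]$ for all $k$. For sufficiently small $\gamma$,
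$$W(t+T)\leq\Big(1-\frac{\theta\nu\gamma\tau}{1+n\xi}+O(\gamma^2)\Big)W(t).$$
The threshold for $\gamma$ and the implied constant depend only on $n,\tau,T,\theta,\xi$.
\end{lemma}
\begin{proof}
Unprimed and primed quantities are evaluated at $t$ and $t+T$, respectively. Let $p=p(\theta)$, $D=\sum_k(S_k-S_k')$, and $\Gamma=2+1/(\theta T)$. Throughout the window, the $k$th gap is at least $g_k-2D$. Integrating $\dot S_k+\dot S_{k+1}$ with Lemmas \ref{lm:cut}(b) and \ref{lm:der} gives
$$D\geq\theta T\big(\min\{g_k,g_{k+1}\}-2D\big).$$
The same argument applies to $\dot S_1$ and to $\dot S_{n-1}$ alone. Hence, for $1\leq k\leq n-2$,
\begin{equation}\label{eq:gaps}
g_1,\ g_{n-1},\ \min\{g_k,g_{k+1}\}\leq\Gamma D.
\end{equation}
We claim that
\begin{equation}\label{eq:W}
W'\leq W-\big(p\nu-O(\gamma^2)\big)N.
\end{equation}
This is immediate if $\xi D\geq p\nu N$. Otherwise $D=O(\gamma)N$, and we bound each $S_k'$.

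If $g_k\leq\Gamma D$, then
\begin{align*}
S_k'\leq S_k&=\tfrac12(S_{k-1}+S_{k+1}+g_k)\\
&\leq\big(\cos(\pi/n)+O(\gamma)\big)N\phi_k,
\end{align*}
which is at most $(1-p\nu)N\phi_k$ for small $\gamma$.

If $g_k>\Gamma D$, then (\ref{eq:gaps}) gives $2\leq k\leq n-2$ and $g_{k\pm1}\leq\Gamma D$. By Lemma \ref{lm:win} and (\ref{eq:two}),
\begin{align*}
S_k'&\leq(1-p)S_k+\tfrac p2(S_{k-2}+S_{k+2})+p\Gamma D\\
&\leq\big(1-p\nu+O(\gamma^2)\big)N\phi_k.
\end{align*}
This proves (\ref{eq:W}). To finish, use $W\leq(1+n\xi)N$ and $p=\theta\gamma\tau+O(\gamma^2)$.
\end{proof}

\begin{lemma}\label{lm:lin}
If $n\geq4$ is even and $n,B,\underline\tau_D,\bar\tau_D$ are fixed, then
$$\limsup_{\gamma\to0}\lambda^*/\gamma\leq(1-2/n)\nu\tau/T.$$
\end{lemma}
\begin{proof}
Let $P=(1\ 2)(3\ 4)\cdots(n-1\ \,n)$, and let $Z$ be the cycle
$$1\to3\to\cdots\to n-1\to n\to n-2\to\cdots\to2\to1.$$
For $\gamma\leq1/2$ and $Q=(1-\gamma)P+\gamma Z$, the signal $\langle P,Q\rangle$ is admissible. With $\beta=1-2/n$, the derivative of its period map at $\frac1n\bm1$ is
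$$G(\gamma)=e^{\beta\tau(Q^\top-I)}e^{\beta(T-\tau)(P-I)}.$$
The matrix $G(0)$ is symmetric, and its eigenprojection for the eigenvalue 1 is $\Pi=(I+P)/2$. Since $P\Pi=\Pi P=\Pi$, differentiation of the exponential gives
$$\Pi G'(0)\Pi=-\beta\tau\,\Pi(I-Z^\top)\Pi.$$
The cycle $Z$ has one arc in each direction between consecutive pairs, and no other arcs between pairs. In the basis $(e_{2j-1}+e_{2j})/\sqrt2$, the operator $\Pi(I-Z^\top)\Pi$ is therefore half the Laplacian of a path with $n/2$ vertices. It has the eigenvalue $\nu$.

We apply first-order perturbation theory \cite[Ch.~II, Theorem 5.4]{Ka76}: if 1 is a semisimple eigenvalue of $G(0)$, then the eigenvalues of $G(\gamma)$ near 1 are $1+\gamma\zeta+o(\gamma)$, where $\zeta$ runs over the eigenvalues of $\Pi G'(0)\Pi$ on the range of $\Pi$. So $G(\gamma)$ has an eigenvalue $1-\beta\tau\nu\gamma+o(\gamma)$. It differs from 1 and $\bm1^\top G(\gamma)=\bm1^\top$, so it is an eigenvalue of the restriction to $\bm1^\perp$.

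Let $\lambda$ be attainable. Apply (\ref{eq:form}) at $t=jT$ to $x(0)=\frac1n\bm1+uv$ with $v\in\bm1^\perp$, divide by $u$, and let $u\to0^+$. In the norm $\max_iv_i-\min_iv_i$, this bounds $G(\gamma)^j$ on $\bm1^\perp$ by $Ke^{-\lambda jT}$. The spectral radius of the restriction is then at most $e^{-\lambda T}$. Hence $\lambda^*T\leq\beta\tau\nu\gamma+o(\gamma)$.
\end{proof}

\subsection{Proofs of the theorems}

{\it Proof of Theorem \ref{thm:1}:} Let $\omega=(n\delta)^{-2}$ and $H=n^2\ln(1+\omega)$, so that $\Psi=\sigma^{-1}\ln(1/\eps)+H/\kappa$. Write $\mathcal T$ for $\mathcal T(\eps,\delta)$.

(a) Take $j=\lceil7H/p_0\rceil$ and $u=p_0j/n^2\geq7\ln(1+\omega)$. Then
$$ue^{4u}\geq7(1+\omega)\ln(1+\omega)\geq2\pi\omega,$$
so Lemma \ref{lm:heat} gives $V(t_*+jT)\leq\delta$. Hence
\begin{equation}\label{eq:up}
\mathcal T\leq\frac{60}\sigma\ln\frac1\eps+\frac{14+336H}\kappa.
\end{equation}
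Since $n\geq3$ and $\delta\leq1/8$, we have $H\geq9\ln(1+64/9)>14$. This proves (a).

(b) The initial state in Lemma \ref{lm:slow2} has $h(0)\leq1-\eps$. Thus, for integers $2\leq L\leq n/2$,
\begin{equation}\label{eq:low}
\mathcal T\geq\frac{L^2}{20\kappa}\ln\frac1{2L\delta}.
\end{equation}
If $n\delta\geq1/2$, choose $L=\lfloor1/(4\delta)\rfloor\geq1/(6\delta)$. As $H\leq\delta^{-2}$, we get $\mathcal T\geq H/(1040\kappa)$. If $n\delta<1/2$, choose $L=\lfloor n/2\rfloor\geq2n/5$. As $\omega>4$, we get
$$\mathcal T\geq\frac{n^2\ln\omega}{250\kappa}\geq\frac H{500\kappa}.$$

Next, $V\leq1/8$ implies $s\geq1-\frac15-\frac18>\frac23$. Lemma \ref{lm:slow1}(b) therefore gives
$$\mathcal T+T\geq\frac1{2\sigma}\ln\frac2{3\eps}\geq\frac1{5\sigma}\ln\frac1\eps.$$
Taking $L=2$ in (\ref{eq:low}) shows that $T\leq8\mathcal T$. Hence $\sigma^{-1}\ln(1/\eps)\leq45\mathcal T$, and $\Psi\leq(45+1040)\mathcal T$. Only signals of the form $\langle P,Q\rangle$ were used.
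\hfill$\blacksquare$

{\it Proof of Theorem \ref{thm:2}:} Let $0<\theta<1-2/n$. Since $\theta_k\geq1-2/n-2V$, Theorem \ref{thm:1}(a) provides a time after which all $\theta_k$ are at least $\theta$. This time is the same for all admissible signals and all initial states with $h(0)\leq1-\eps$. The functions $N$ and $W$ are nonincreasing and comparable to $V$. Consequently, $\lambda$ is attainable if one of them contracts by $e^{-\lambda T}$ over every later window.

(a) Take $\theta=1/4$, so that $p=p(\theta)\geq\eta/12$. The matrix $I-p\Lambda$ is nonnegative and has the eigenvector $[\phi_k]_k$. Lemma \ref{lm:win} gives
$$N(t+T)\leq\Big(1-4p\sin^2\frac\pi{2n}\Big)N(t)\leq e^{-\eta/(3n^2)}N(t).$$
This proves the lower bound on $\lambda^*$. The upper bound follows from Lemma \ref{lm:slow2} with $L=\lfloor n/2\rfloor\geq2n/5$.

(b) By Lemma \ref{lm:pair},
$$\liminf_{\gamma\to0}\frac{\lambda^*}\gamma\geq\frac{\theta\nu\tau}{(1+n\xi)T}.$$
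Let $\xi\to0$ and $\theta\to1-2/n$, and combine the result with Lemma \ref{lm:lin}.
\hfill$\blacksquare$

{\it Proof of Theorem \ref{thm:3}:} Since $h\leq1/n+V$, we have $\mathcal E(\eps)\leq\mathcal T(\eps,1/8)$. So (\ref{eq:up}) gives $\sigma^*\geq\sigma/60$. Lemma \ref{lm:slow1} gives $\sigma^*\leq2\sigma$ and $\sigma^*T\leq\ln\rho$.

Fix $\theta\in[1/2,1)$. By Lemma \ref{lm:grow}(a), $s$ exceeds $(1-\theta)/2$ after a time of at most
$$\frac{T\ln(1/\eps)}{\ln(1+z(\theta))}+\frac T{p(\theta)}+T.$$
Restart the system at the next switching instant. The shifted signal is admissible, so $h\leq1/2$ after a further time $\mathcal T((1-\theta)/2,1/8)$, which does not depend on $\eps$. Letting $\eps\to0$ and then $\theta\to1$, we obtain, with $p=p(1)$,
$$\ln\big(1+\sqrt{p^2+pT}-p\big)\leq\sigma^*T\leq\ln\rho.$$
Neither bound involves $n$. As $\gamma\to0$, we have $p=\gamma\tau+O(\gamma^2)$ and, by (\ref{eq:rho}), $\rho+\rho^{-1}=2+\gamma\tau T+O(\gamma^2)$. Both bounds are thus $(1+o(1))\sqrt{\gamma\tau T}$.
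\hfill$\blacksquare$

\section{Discussions}\label{discussion}

Theorem \ref{thm:1} separates three time scales. Leaving a nearly autocratic state takes a time of order $\sigma^{-1}\ln(1/\eps)$. Reducing the spread to a level $\delta\geq1/n$ takes a time of order $1/(\kappa\delta^2)$, whatever the size of the group. The size matters only for $\delta<1/n$, where each further digit costs a time of order $n^2/\kappa$. The improvement over (\ref{eq:old}) is large even for small groups. For $n=10$, $B=2$, $\gamma=1/4$, and unit dwell times, (\ref{eq:old}) is below $10^{-68}$. Theorem \ref{thm:2}(a) and Lemma \ref{lm:slow2} give $1/2400\leq\lambda^*\leq1/10$.

The rate in \cite{Xia17} depends on the trajectory through its smallest self-appraisal. Theorem \ref{thm:2} removes all dependence on the initial state from the rate, but it cannot be removed from the prefactor. Let $n\geq4$ and $\gamma\leq1/4$. For small $\eps$, the trajectory of Lemma \ref{lm:slow1}(b) still has $V\geq1/4$ at time $\frac1{2\sigma}\ln\frac1{2\eps}-T$. Any uniform estimate (\ref{eq:form}) must therefore have
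$$K\geq\tfrac14e^{-\lambda T}(2\eps)^{-\lambda/(2\sigma)}.$$
So the dependence that cannot be avoided is on the largest initial self-appraisal.

Some restriction on $n$ is needed in Theorem \ref{thm:1}(b). For $n=3$, Lemma \ref{lm:cut}(b) shows that every matrix satisfying Assumption \ref{ass:1} is irreducible. The upper bound for $B=1$ then applies however large $B$ is. We have not proved the lower bound of Theorem \ref{thm:1}(b) for $n=4$ or for $\gamma>1/4$. For odd $n\geq5$, our proof shows that the expression in Theorem \ref{thm:2}(b) is a lower bound on $\liminf_{\gamma\to0}\lambda^*/\gamma$, and we do not claim equality. The absolute constants have not been optimized.

\section{Conclusion}\label{conclusion}

Under the doubly stochastic switching assumptions of \cite{Xia17}, with $n\geq5$ and $\gamma\leq1/4$, the worst-case convergence time of the continuous-time self-appraisal model has been determined up to absolute constants. Periodic switching between two matrices already attains this order. As $\gamma\to0$, the slowest escape from autocracy has rate asymptotic to $\sqrt{\gamma\tau/T}$, while the slowest approach to democracy has rate of order $\gamma\tau/(n^2T)$, with the exact constant found for even $n$. The exact values of the two rates at a fixed $\gamma$ remain open.

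\end{document}
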